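# How Many Eigenspaces Must Interact in a Spectral Invariant Graph Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral invariant Graph Neural Networks (GNNs) follow two designs. Siamese IGN, Weak Spectral IGN and BasisNet encode one eigenspace at a time, whereas the Eigenspace Projection GNN (EPNN) lets all eigenspaces interact and is strictly stronger. We ask how many eigenspaces must be encoded together to close this gap when the encoder is arbitrarily powerful. To match a $t$-layer EPNN on graphs with $n$ vertices, the answer is $(1+o(1))(\log_2 n)^{t+1}$ if the encodings are merged at the graph level. It is $(1+o(1))(\log_2 n)^t$ if they are merged at vertices or at vertex tuples of any fixed length. For unbounded depth the answer is $\Theta(n)$. We also construct graphs that 1-WL distinguishes although every choice of linearly many eigenspaces can be matched by a vertex permutation. These results hold on simple unweighted graphs, for the adjacency matrix and both Laplacians. Finally, for the adjacency matrix and graph-level merging, we determine exactly how many eigenspaces must interact to count any connected pattern.

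| Encodings merged at | Instance with one eigenspace | Matching $t$-layer EPNN | Matching EPNN of any depth |
|---|---|---|---|
| the graph level | Siamese IGN | $(1+o(1))(\log_2 n)^{t+1}$ | $\Theta(n)$, already for 1-WL |
| vertices | BasisNet | $(1+o(1))(\log_2 n)^{t}$ | $\Theta(n)$ |
| $k$-tuples, fixed $k\ge2$ | Weak Spectral IGN ($k=2$) | $(1+o(1))(\log_2 n)^{t}$ | $\Theta(n)$ |

*Table 1. The number of eigenspaces that must be encoded together.*

## 1. Introduction

Eigenspace projections give a GNN access to spectral information without a choice of eigenvectors. Since a graph can have as many eigenspaces as vertices, it is attractive to encode them separately and merge the results afterwards, as BasisNet does (Lim et al., 2023). Zhang, Zhao and Maron (2024) showed that this has a cost. With second-order invariant graph networks (2-IGNs) as encoders, the separate designs are strictly weaker than Spectral IGN, which mixes all eigenspaces in every layer and is equivalent to EPNN.

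Their separation compares one eigenspace with all of them, for one kind of encoder. It leaves open whether pairs of eigenspaces would suffice, or whether a stronger encoder could replace interaction altogether. Behind this lies a question about graphs alone: if every $r$ eigenspaces of two graphs can be matched by a vertex permutation, how similar must the graphs be?

**Current work.** We study networks that apply an arbitrary equivariant encoder to every set of at most $r$ eigenspaces and then merge the results. Any limitation of such a network is caused by the bound on $r$, and not by the encoder.

Our first result gives the exact asymptotics of the value of $r$ needed to match an EPNN of fixed depth. Each layer multiplies it by $\log_2 n$. The upper bound uses EPNN itself as the encoder, so stronger encoders do not even improve the leading constant.

We then show that linearly many eigenspaces must interact once the depth is logarithmic. With graph-level merging, linearly many are needed even to match ordinary message passing. The main difficulty is to control linearly many distinct eigenvalues of a graph whose adjacency matrix has entries 0 and 1.

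Finally, we turn to substructure counting. With graph-level merging, the number of adjacency eigenspaces needed to count homomorphisms from a connected pattern equals its number of edges after vertices of degree two are suppressed. Table 1 summarizes the comparison with EPNN.

## 2. Related GNN Models

### 2.1. Architectures based on projections

**Separate encoding.** BasisNet turns each projection into vertex features and passes their concatenation to a second network. As in Zhang et al. (2024), we take this to be a message-passing GNN. Siamese IGN and Weak Spectral IGN also process projections independently, and merge them at the graph level and at vertex pairs, respectively (Maron et al., 2020; Zhang et al., 2024). Passing from single elements of a set to its $r$-element subsets is the idea of Janossy pooling (Murphy et al., 2019), which we apply to the set of eigenspaces.

**Joint encoding.** EPNN, Spectral IGN and SPE (Huang et al., 2024) combine all projections before or during refinement. Refinements of this kind were also studied by Fürer (2010) and Arvind et al. (2024). For the adjacency matrix, Gai et al. (2025) showed that EPNN counts homomorphisms from exactly the parallel trees, which are trees with each edge replaced by parallel paths.

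### 2.2. Lower bounds for spectral invariant GNNs

Three results are closest to ours. Zhang et al. (2024, Theorem 6.4) separate the case $r=1$ with 2-IGN encoders from EPNN. Flora et al. (2026) give graphs distinguished by 1-WL on which EPNN fails when restricted to the *first* $\Omega(n)$ Laplacian eigenspaces. Our Theorem 4.5 covers every choice of eigenspaces at once, and every encoder.

Hordan, Dym and Seppelt (2026) turn the parity construction of Cai, Fürer and Immerman (1992) into multigraphs with simple spectrum. Each base edge receives eigenvectors of its own, built from orthogonal parity vectors, and our lower bounds use this mechanism too. Their eigenvalues are assigned freely, at the price of unbounded edge multiplicities, and their pairs are designed to defeat the WL hierarchy. We need simple graphs of nearly optimal size that EPNN does distinguish. We also draw on the twisted graphs of Fürer (2001) and Roberson (2022), and on the spectral splitting of lifts of signed graphs (Bilu and Linial, 2006).

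## 3. Preliminaries

Graphs are finite, simple and undirected, without isolated vertices. Multisets are written $\{\!\{\cdot\}\!\}$. The graph matrix $M$ is the adjacency matrix $A$, the Laplacian $L=D-A$, or the normalized Laplacian $\hat L=I-D^{-1/2}AD^{-1/2}$, where $D$ is the degree matrix.

**Projections.** For $\lambda\in\mathbb R$, let $P^G_\lambda$ be the orthogonal projection onto $\ker(M_G-\lambda I)$. It is zero unless $\lambda$ is an eigenvalue. For a finite set $S\subset\mathbb R$, an *$S$-isomorphism* from $G$ to $H$ is a bijection $\pi:V_G\to V_H$ with
$$P^G_\lambda(u,v)=P^H_\lambda(\pi u,\pi v)\qquad\text{for all }\lambda\in S\text{ and }u,v\in V_G.$$

**EPNN.** Let $\mathcal P(u,v)$ be the set of pairs $(\lambda,P_\lambda(u,v))$ over all eigenvalues $\lambda$. Starting from a constant coloring, and with an injective hash, put
$$\chi^{j+1}(u)=\mathsf{hash}\big(\chi^j(u),\{\!\{(\chi^j(v),\mathcal P(u,v)):v\in V_G\}\!\}\big).$$
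We say that *$t$-layer EPNN distinguishes* two graphs if their multisets of colors $\chi^t$ differ. This refinement is the EPWL algorithm of Zhang et al. (2024).

**Counts.** We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$, and $\mathrm{sub}(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$.

## 4. Networks with Bounded Eigenspace Interaction

**Definition 4.1.** Let $r\ge1$ and $k\ge0$. An *$(r,k)$-network* has three stages.

1. For each $S\subset\mathbb R$ with $|S|\le r$, a permutation equivariant encoder maps $(P_\lambda)_{\lambda\in S}$ to features $\phi_S(\mathbf u)$ of the tuples $\mathbf u\in V_G^k$. The encoder is arbitrary and may depend on $S$.
2. The features are merged into $\phi(\mathbf u)=(\phi_S(\mathbf u))_S$.
3. The output is any function of $\{\!\{\phi(\mathbf u):\mathbf u\in V_G^k\}\!\}$. If $k=1$, a message-passing GNN of any depth may first be run on $G$ with the features $\phi$.

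Letting $S$ range over sets of reals is a notational convenience. It amounts to encoding subsets of the spectrum and revealing the eigenvalues. For $k=0$, each encoder returns a single invariant. Siamese IGN, BasisNet and Weak Spectral IGN are $(1,0)$-, $(1,1)$- and $(1,2)$-networks.

Let $\rho_k(n,t)$ be the least $r$ such that any two graphs with at most $n$ vertices that are distinguished by $t$-layer EPNN are also distinguished by some $(r,k)$-network. Let $\rho_k(n,\infty)=\max_t\rho_k(n,t)$.

### 4.1. Comparison with EPNN

**Theorem 4.2.** *Fix $M\in\{A,L,\hat L\}$, $t\ge1$ and $k\ge1$. As $n\to\infty$,*
$$\rho_0(n,t)=(1+o(1))(\log_2n)^{t+1},\qquad \rho_k(n,t)=(1+o(1))(\log_2n)^{t}.$$
*The upper bounds are attained with $t$-layer EPNNs as encoders.*

**Theorem 4.3.** *Fix $M\in\{A,L,\hat L\}$ and $k\ge0$. Then $\rho_k(n,\infty)=\Theta(n)$, and the lower bound already holds at depth $O(\log n)$.*

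The upper bound in Theorem 4.3 is immediate, since $r=n$ allows all eigenspaces. The upper bounds in Theorem 4.2 are proved in Appendix A.2. Their source is that a difference between two multisets of size $n$ can be witnessed by about $\log_2n$ coordinates, and EPNN forms one multiset per layer. All the lower bounds come from one family of graphs, constructed in Appendices A.3 and A.4.

**Proposition 4.4.** *There is an absolute constant $C$ with the following property. For every even $d\ge4$ and every $t\ge1$, there are regular graphs $G,H$ on at most $C2^dd^{t+2}$ vertices such that, for each $M\in\{A,L,\hat L\}$:*

*(a) $t$-layer EPNN distinguishes $G$ and $H$;*

*(b) no $(r,0)$-network with $r<(d-1)d^t$ distinguishes them;*

*(c) no $(r,k)$-network with $1\le k<d$ and $r<(d-1)d^{t-1}$ distinguishes them.*

For Theorem 4.2, fix $t$ and take the largest even $d$ with $C2^dd^{t+2}\le n$. Then $d=\log_2n-O(\log\log n)$. For Theorem 4.3, fix an even $d>\max(k,3)$ and take the largest such $t$. Then $t=O(\log n)$ and $d^t=\Omega(n)$.

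The two graphs differ by one parity twist, which can be moved to any of many positions. We arrange that different positions affect disjoint sets of eigenvalues. For any small set $S$, the twist can then be placed where no eigenspace in $S$ detects it. Separate gadgets of bounded size would supply only boundedly many eigenvalues. We therefore tune all positions through one shared set of vertices, at a constant average cost per position.

**Implications.** BasisNet and Weak Spectral IGN fail to match EPNN even if their encoders are replaced by $k$-IGNs of unlimited order, each applied to $o(n)$ eigenspaces. For a fixed depth, merging at vertices saves a factor of $\log_2n$ over merging at the graph level. Merging at longer tuples gives no further asymptotic saving.

### 4.2. Comparison with 1-WL

With graph-level merging, the obstruction appears far below EPNN. The following result is proved in Appendix A.5.

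**Theorem 4.5.** *There is $\gamma>0$ such that, for all large $n$, some graphs $G,H$ with at most $n$ vertices have both of the following properties. They are distinguished by 1-WL. For each $M\in\{A,L,\hat L\}$, they are $S$-isomorphic for every $S$ with $|S|\le\gamma n$.*

**Remark 4.6.** For $M=A$, a linear lower bound requires unbounded degrees. Galois conjugation sends $P_\lambda$ to the projection of the conjugate eigenvalue. Hence an $S$-isomorphism is an isomorphism as soon as $S$ contains a root of every irreducible factor of the characteristic polynomial of $G$. Under a fixed degree bound the roots are bounded, so only $2^{O(j^2)}$ polynomials of degree at most $j$ can occur as factors. At most $n/j$ factors have larger degree. Taking $j$ to be a small multiple of $\sqrt{\log n}$ shows that $r=O(n/\sqrt{\log n})$ then suffices to distinguish all non-isomorphic graphs.

## 5. Counting Substructures

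In this section $M=A$ and $k=0$. We determine the exact amount of interaction needed for each counting task.

**Definition 5.1.** Let $F$ be a connected graph. Consider the smallest equivalence relation on its edges that relates any two edges meeting at a vertex of degree two. Its classes are the *threads* of $F$, and $\tau(F)$ is their number.

**Theorem 5.2.** *Let $\Psi=\sum_j\gamma_j\hom(F_j,\cdot)$ be a finite sum, where the $F_j$ are pairwise non-isomorphic connected graphs and all $\gamma_j\neq0$. Some $(r,0)$-network computes $\Psi$ on all graphs if and only if $r\ge\max_j\tau(F_j)$.*

The proof is in Appendix A.6. For a graph $Q$, the function $\mathrm{sub}(Q,\cdot)$ is a linear combination of homomorphism counts from the loop-free quotients of $Q$, and each quotient has a nonzero coefficient (Curticapean, Dell and Marx, 2017). This gives the following consequence.

**Corollary 5.3.** *For connected $Q$, some $(r,0)$-network computes $\mathrm{sub}(Q,\cdot)$ if and only if every loop-free quotient of $Q$ has at most $r$ threads.*

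**Implications.** Triangles and 4-cycles need $r=1$. Five-cycles need $r=2$, because a triangle with a pendant edge is a quotient. The clique $K_q$ with $q\ge4$ needs $r=\binom q2$.

Every positive integer is a value of $\tau$, so the hierarchy of $(r,0)$-networks is strict at every step. Stars show that no fixed level determines the degree sequence.

The graphs with one thread are the paths and cycles. Their homomorphism counts have the forms $\sum_\lambda\lambda^j\mathbf 1^\top P_\lambda\mathbf 1$ and $\sum_\lambda\lambda^j\operatorname{tr}P_\lambda$, which 2-IGN encoders determine. Thus *the connected patterns whose homomorphism counts Siamese IGN determines are exactly the paths and cycles*, and no stronger encoder adds another.

## 6. Conclusion

The gap between separate and joint encoding of eigenspaces cannot be closed by stronger encoders or by a bounded amount of interaction. The required amount is polylogarithmic at fixed depth, with an exponent set by the depth, and linear in general. For counting with graph-level merging, it is given by the number of threads.

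**Open questions.** We do not know the best constant in Theorem 4.3, or whether the bound in Remark 4.6 is tight. It would also be useful to extend Theorem 5.2 to the Laplacians and to merging at vertices.

## A. Proofs

### A.1. Basic results

**Lemma A.1.** *Let $\kappa:V_G^k\to V_H^k$ be a bijection. Suppose that for every $\mathbf u$ and every $S$ with $|S|\le r$, some $S$-isomorphism sends $\mathbf u$ to $\kappa(\mathbf u)$. Then every $(r,k)$-network gives $G$ and $H$ the same multiset of merged features. For $k=0$, the converse also holds.*

*Proof.* Equivariance gives $\phi_S^G(\mathbf u)=\phi_S^H(\kappa(\mathbf u))$ for all $S$. For the converse, let $\phi_S$ be the isomorphism type of $(P_\lambda)_{\lambda\in S}$. ∎

**Lemma A.2.** *Let $G,G'$ have the same vertex set. Let $U$ be an $M_G$-invariant subspace containing the range of $M_G-M_{G'}$. Then $U$ is $M_{G'}$-invariant. If $\lambda$ is an eigenvalue of neither restriction to $U$, then $P_\lambda^G=P_\lambda^{G'}$.*

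*Proof.* The difference is symmetric with range in $U$, so it vanishes on $U^\perp$. Both matrices therefore preserve $U$ and $U^\perp$, and they agree on $U^\perp$. Both $\lambda$-eigenspaces lie in $U^\perp$. ∎

The next lemma is the usual halving argument for witness sets (see Kushilevitz et al., 1996).

**Lemma A.3.** *Consider two different multisets of size $n$, and a family of functions, called tests, that separates the elements occurring in them. There are at most $\ell=\lfloor\log_2n\rfloor+1$ tests whose joint values form different multisets on the two.*

*Proof.* Start with the set of elements whose two multiplicities differ. It is nonempty and has at most $2n$ elements. While it has more than one, choose a test that is not constant on it and keep a smallest nonempty level set. After at most $\ell$ steps, one element remains. Every other element with the same chosen test values has equal multiplicities. So this tuple of values occurs a different number of times in the two multisets. ∎

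### A.2. Upper bounds in Theorem 4.2

Different orders or different sets of eigenvalues are detected with $r=1$. So let $G,H$ both have $n$ vertices and eigenvalue set $\Lambda$. For $S\subseteq\Lambda$, define $\chi^{S,j}$ like $\chi^j$, with $(P_\lambda(u,v))_{\lambda\in S}$ in place of $\mathcal P(u,v)$. Then $\chi^{\Lambda,j}$ is equivalent to $\chi^j$, and $\chi^{S,j}$ determines $\chi^{S',j}$ whenever $S'\subseteq S$.

We claim that if two vertices $u,u'$, each in $G$ or $H$, have different colors under $\chi^j$, then they have different colors under some $\chi^{S,j}$ with $|S|\le\ell^j$. This is vacuous for $j=0$. For $j\ge1$, it follows by induction if $\chi^{j-1}$ already separates them.

Otherwise, their multisets of pairs $(\chi^{j-1}(v),\mathcal P(\cdot,v))$ differ. Consider the tests that read one entry $P_\lambda(\cdot,v)$, or one color $\chi^{S',j-1}(v)$ with $|S'|\le\ell^{j-1}$. By induction, these tests separate the pairs. Choose at most $\ell$ of them by Lemma A.3, and let $S$ contain all eigenvalues they use. Then $|S|\le\ell^j$, and the multiset hashed by $\chi^{S,j}$ determines the multiset of joint test values. This proves the claim.

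Consequently $(\chi^{S,t}(u))_{|S|\le\ell^t}$ determines $\chi^t(u)$. Taking $\phi_S(\mathbf u)=\chi^{S,t}(u_1)$ gives $\rho_k(n,t)\le\ell^t$ for $k\ge1$. For $k=0$, apply Lemma A.3 once more to the multisets of final colors, with the tests $\chi^{S,t}$ for $|S|\le\ell^t$. This gives $\rho_0(n,t)\le\ell^{t+1}$. ∎

### A.3. Many distinct eigenvalues from few vertices

Let $N=2^\nu$ with $\nu\ge1$, and define
$$g_{\alpha,\beta}(\lambda)=(\lambda^2-1)\big[(\lambda^2-N)^2-\lambda^2\big]-\lambda(\lambda^2-N)\big[\alpha(\lambda+1)+\beta(\lambda-1)\big].$$

**Lemma A.4.** *For every $m\ge1$ there are disjoint sets $Y^+,Y^-$ of size $O(m+\nu^2)$, each with a perfect matching, and nonzero vectors $h_e^\pm\in\{0,1,-1\}^{Y^\pm}$ for $e=1,\dots,m$, such that:*

*(a) the vectors are pairwise orthogonal, and each takes equal values on matched points;*

*(b) the polynomials $g_e=g_{\alpha_e,\beta_e}$, where $\alpha_e=\|h_e^+\|^2$ and $\beta_e=\|h_e^-\|^2$, have no integer roots, and no two have a common root.*

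*Proof.* We use two classical facts. First, for every prime $p$ there is a square $\{0,\pm1\}$-matrix $C_p$ of order at most $p+1$ with $C_pC_p^\top=pI$. For odd $p$ this is the conference matrix of Paley (1933), and for $p=2$ it is the Hadamard matrix of order two. Second, every integer at least 2 is a sum of at most $c_0$ primes, for an absolute constant $c_0$ (Schnirelmann, 1933).

Let $K=\lceil\sqrt m\rceil+4\nu+2$. Direct sums of copies of $C_p$ give $K$ orthogonal vectors of squared norm $p$ on at most $K+p+1$ coordinates. For $2\le w\le K+1$, write $w$ as a sum of at most $c_0$ primes and concatenate the corresponding vectors. This gives $K$ orthogonal vectors of squared norm $w$ on $O(K)$ coordinates.

Use disjoint coordinates for different $w$, and duplicate every coordinate into a matched pair. Let $Y^+$ and $Y^-$ be two copies of the resulting set of $O(K^2)$ coordinates. Every point $(\alpha,\beta)$ of the $K\times K$ grid $\{4,6,\dots,2K+2\}^2$ can now be assigned its own vectors $h^+,h^-$ with these squared norms, and (a) holds.

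The polynomial $g_{\alpha,\beta}$ is monic with integer coefficients. Its value is $-N^2$ at $0$ and $-N(N-1)$ at $\pm\sqrt N$. Hence every root satisfies $\lambda(\lambda^2-N)\neq0$, and every rational root is one of the $4\nu+2$ integer divisors of $N^2$. For each such divisor, the points $(\alpha,\beta)$ making it a root lie on a line, so at most $K$ of them are in the grid. Discard them all. At least $K(K-4\nu-2)\ge m$ points remain, and their polynomials have no rational roots.

A common root for two distinct points would satisfy
$$(\alpha-\alpha')(\lambda+1)+(\beta-\beta')(\lambda-1)=0.$$
The left side is a nonzero integer polynomial of degree at most one, so the root would be rational. This proves (b). ∎

### A.4. Proof of Proposition 4.4

**Links.** Let $T$ be the complete $d$-ary tree of depth $t$. Join each non-root node $c$ to its parent $\hat c$ by a *bundle* of links, with lower end $c$ and upper end $\hat c$. The bundle has one *direct* link. It also has $d-1$ *tuned* links if $c$ is a leaf, and one tuned link otherwise. Every bundle thus has even size. Let $\mathcal E$ be the set of all links.

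A direct link is *active* at both ends. A tuned link is active at its lower end and *passive* at its upper end. Each node has $d$ or $d+2$ active links and fewer than $d^2$ passive ones.

**Cells.** Let $N=2^{d+1}z_0$, where $z_0$ is the least power of two with $z_0\ge d^2$. For a node $c$ with $j$ active links, take a Hadamard matrix whose columns are indexed by a set $Z_c$ of size $N/2^{j-1}\ge d^2$. Assign distinct rows $\xi_e$ to the passive links at $c$. The *cell* of $c$ is
$$X_c=\Big\{(a,z)\in\{\pm1\}^{\{e\text{ active at }c\}}\times Z_c:\ \prod_{e\text{ active}}a_e=\prod_{e\text{ passive}}\xi_e(z)\Big\}.$$
It has $N$ points. Each link at $c$ has a *port vector*, supported on $X_c$, which equals $a_e$ if $e$ is active and $\xi_e(z)$ if $e$ is passive. Given $z$, any two coordinates of $a$ are independent and uniform. So the port vectors at $c$ are pairwise orthogonal. Their pointwise product is 1 on $X_c$. Write $x_e$ and $y_e$ for the port vectors at the lower and upper ends of $e$.

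**A signed matrix.** Apply Lemma A.4 with the tuned links as indices. Let $V$ consist of the cells, the sets $Y^\pm$, and two new points $p_e,q_e$ for each tuned link. We identify points with unit vectors and write $[x,y]=xy^\top+yx^\top$. For $\varepsilon\in\{\pm1\}^{\mathcal E}$, put
$$W(\varepsilon)=\sum_{e\text{ direct}}\varepsilon_e[x_e,y_e]+\sum_{e\text{ tuned}}\Big(\varepsilon_e[x_e,p_e]+[q_e,\ p_e+y_e+h_e^++h_e^-]\Big)+\Pi^+-\Pi^-,$$
where $\Pi^\pm$ is the adjacency matrix of the matching on $Y^\pm$. The terms have disjoint supports. Thus $W$ has entries in $\{0,\pm1\}$ and zero diagonal, and its entrywise absolute value $|W|$ does not depend on $\varepsilon$.

Let $U_e=\operatorname{span}(x_e,y_e)$ for direct $e$, and $U_e=\operatorname{span}(x_e,p_e,q_e,y_e,h_e^+,h_e^-)$ for tuned $e$. These spaces are pairwise orthogonal and $W$-invariant. For direct $e$, the eigenvalues on $U_e$ are $\pm N$. For tuned $e$, dropping the index,
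$$Wx=\varepsilon Np,\qquad Wp=\varepsilon x+q,\qquad Wq=p+y+h^++h^-,$$
$$Wy=Nq,\qquad Wh^+=h^++\alpha q,\qquad Wh^-=-h^-+\beta q.\tag{1}$$
Taking the Schur complement at $q$, the characteristic polynomial on $U_e$ is
$$\lambda(\lambda^2-N)(\lambda^2-1)\Big(\lambda-\frac{\lambda}{\lambda^2-N}-\frac N\lambda-\frac{\alpha}{\lambda-1}-\frac{\beta}{\lambda+1}\Big)=g_e(\lambda).$$

**The graphs.** Let $G(\varepsilon)$ have vertex set $V\times\{\pm1\}^2$. For $v\neq v'$, join $(v,\sigma,\eta)$ to $(v',\sigma',\eta')$ if either

- $W(v,v')=\sigma\sigma'$, or
- $W(v,v')=0$ and $\eta=\eta'$.

Call $\{v\}\times\{\pm1\}^2$ the *fiber* of $v$. Each vertex has no neighbor in its own fiber and two in every other fiber. All the graphs are therefore regular of the same degree, and it suffices to treat $M=A$. Since $|T|\le2d^t$, their order is $O(Nd^t)=O(2^dd^{t+2})$.

Viewing $\sigma$ and $\eta$ as vectors in $\mathbb R^4$, the adjacency matrix is
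$$A(\varepsilon)=\tfrac12\big[(J-I)\otimes\mathbf 1\mathbf 1^\top+W(\varepsilon)\otimes\sigma\sigma^\top+(J-I-|W|)\otimes\eta\eta^\top\big],$$
where $J$ is the all-ones matrix. Write $\tilde x=x\otimes\sigma$, $\tilde U_e=U_e\otimes\sigma$ and $\tilde X_c=X_c\times\{\pm1\}^2$. Then $A$ acts on $\tilde U_e$ as $2W$ acts on $U_e$. Flipping $\varepsilon_e$ changes $A$ by a matrix with range in $\tilde U_e$.

The spectrum $\Lambda_e$ of $A$ on $\tilde U_e$ is independent of $\varepsilon$. By Lemma A.4, the sets $\Lambda_e$ of the tuned links are pairwise disjoint and avoid $\pm2N$. Finally, every node has an even number of links, so
$$\text{the lifted port vectors at }c\text{ have pointwise product }1\text{ on }\tilde X_c.\tag{2}$$

**Moves.** If $e,e'$ are active at $c$, negating $a_e$ and $a_{e'}$ permutes $X_c$. This gives an isomorphism from $G(\varepsilon)$ to the graph with $\varepsilon_e$ and $\varepsilon_{e'}$ flipped. We call it a *move at $c$*. It fixes every vertex outside $\tilde X_c$.

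A *branch* consists of a child of the root and its descendants, together with their bundles. All links in the bundle of $c$, and the direct links to its children, are active at $c$. Hence moves at nodes of a branch can transfer a sign between any two links of that branch. Moves at the root connect the branches. So the isomorphism type of $G(\varepsilon)$ depends only on $\prod_e\varepsilon_e$.

Let $G$ have all signs positive, and let $H_e$ have only $\varepsilon_e$ negative. Let $H$ be any one of the isomorphic graphs $H_e$.

**Proof of (b).** There are at least $(d-1)d^t$ tuned links. If $|S|$ is smaller, some tuned link has $\Lambda_e\cap S=\emptyset$. By Lemma A.2, the identity is an $S$-isomorphism from $G$ to $H_e\cong H$. Now apply Lemma A.1.

**Proof of (c).** For each branch $b$, fix one of its links $e_b$ and an isomorphism $\pi_b:H_{e_b}\to H$ composed of moves. For a $k$-tuple $\mathbf u$, let $b(\mathbf u)$ be the first branch whose lifted cells contain no entry of $\mathbf u$. It exists because $k<d$. Define $\kappa(\mathbf u)=\pi_{b(\mathbf u)}(\mathbf u)$. Moves preserve $b(\mathbf u)$, so $\kappa$ is a bijection.

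Let $|S|<(d-1)d^{t-1}$ and $b=b(\mathbf u)$. Some tuned link $e$ of $b$ has $\Lambda_e\cap S=\emptyset$. Compose the identity $G\to H_e$, moves within $b$ taking $H_e$ to $H_{e_b}$, and $\pi_b$. The moves within $b$ fix $\mathbf u$, so the composition is an $S$-isomorphism sending $\mathbf u$ to $\kappa(\mathbf u)$. By Lemma A.1, the multisets of merged features agree.

For $k=1$ we must also handle message passing. Negating all $\sigma$, or all $\eta$, is an automorphism, so the merged features are constant on fibers. A vertex has exactly two neighbors in each other fiber. The multiset of its neighbors' features is therefore determined by its own feature and the global multiset. By induction, each message-passing layer keeps the features constant on fibers and the two global multisets equal.

**Proof of (a).** Fix a tuned link $e$. No eigenvector of (1) has zero $x$-coordinate. Indeed, such a vector would have zero $p$-coordinate and then zero $q$-coordinate. The diagonal entries at $y,h^+,h^-$ are distinct, so at most one of these three coordinates could be nonzero, and the equation at $q$ would force it to vanish.

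Hence the eigenvalues on $\tilde U_e$ are simple and $\tilde x_e$ is a cyclic vector. Choose a function $f_e$, vanishing outside $\Lambda_e$, with $f_e(A)\tilde x_e=\tilde y_e$ when $\varepsilon_e=1$. On $\tilde U_e$, flipping $\varepsilon_e$ conjugates $A$ by the reflection that negates $\tilde x_e$. On every other $\tilde U_{e'}$, the matrix $f_e(A)$ vanishes. On the orthogonal complement of all these spaces, $A$ is independent of $\varepsilon$. Since $\|\tilde x_e\|^2=4N$, we obtain
$$f_e(A(\varepsilon))=R_e+\frac{\varepsilon_e}{4N}[\tilde x_e,\tilde y_e],$$
with $R_e$ independent of $\varepsilon$. Similarly, let $f_0(\pm2N)=\pm1$ and $f_0=0$ elsewhere. Then
$$f_0(A(\varepsilon))=R_0+\sum_{e\text{ direct}}\frac{\varepsilon_e}{4N}[\tilde x_e,\tilde y_e],$$
with $R_0$ independent of $\varepsilon$.

Let $K_c$ be the entrywise product of $f_0(A)$ and the matrices $f_e(A)$ for the tuned links in the bundle of $c$. Define
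$$\Phi(\varepsilon)=\sum_{(u_c)_{c\in T}}\ \prod_{c\neq\mathrm{root}}K_c(u_{\hat c},u_c),$$
where each $u_c$ ranges over all vertices. Each $K_c(u,v)$ is a fixed function of $\mathcal P(u,v)$. Summing from the leaves upward, the partial sum below a node $c$ of height $j$ is a function of $\chi^j(u_c)$. So the multiset of colors $\chi^t$ determines $\Phi$.

Expand $\Phi$ as a multilinear polynomial in the signs, and consider the coefficient of $\prod_{e\in\mathcal E}\varepsilon_e$. A tuned sign occurs in only one factor, so we must take the second summand of every $f_e(A)$. Every bundle contains a tuned link. Hence one of $u_c,u_{\hat c}$ lies in $\tilde X_c$ and the other in $\tilde X_{\hat c}$. Applied to two children of the root, this puts $u_{\mathrm{root}}$ in the root cell. It then forces $u_c\in\tilde X_c$ for every $c$.

On these pairs, $f_0(A)$ involves only the sign of the direct link in the bundle of $c$. By (2), the coefficient is therefore
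$$(4N)^{-|\mathcal E|}\prod_{c\in T}|\tilde X_c|\neq0.$$
Thus $\Phi$ is not constant. It depends only on $\prod_e\varepsilon_e$, so it differs on $G$ and $H$. ∎

### A.5. Proof of Theorem 4.5

Take $d=4$ in Appendix A.4, and put $Y=Y^+\cup Y^-$. Choose $\zeta:Y\to\{\pm1\}$ with opposite values on matched points, and let $\Omega=\{(v,\sigma,\eta):v\in Y,\ \sigma=\zeta(v)\}$. Consider the following vertex sets:

- each $\tilde X_c$;
- the fiber of each point outside the cells;
- $\Omega$ and its complement.

For each set, add a *marker* adjacent to all its elements. Join the markers into a path in a fixed order, and attach a pendant vertex to the first marker. The order remains $O(4^t)$.

**Small sets of eigenspaces still agree.** Moves preserve these sets, so they remain isomorphisms. The indicator of each set is orthogonal to every $\tilde U_e$. For $\Omega$ and its complement, this holds because $h_e^\pm$ takes equal values on matched points. So $A$ acts on $\tilde U_e$, extended by zero, exactly as before.

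All degrees are independent of $\varepsilon$, and every old vertex has degree $2|V|$. Hence $L$ and $\hat L$ act on $\tilde U_e$ as $2|V|I-A$ and $I-A/(2|V|)$. Flipping $\varepsilon_e$ changes each of them by a matrix with range in $\tilde U_e$. The proof of Proposition 4.4(b) now gives $S$-isomorphisms whenever $|S|<3\cdot4^t$, for all three matrices.

**1-WL distinguishes the graphs.** Call a quantity *known* if it is a function of the stable 1-WL color, with the same function for all $\varepsilon$. Since $|V|\ge5N+|Y|$, no new vertex has degree $2|V|$. The pendant vertex is the only vertex of degree one. So 1-WL identifies each marker by its position on the path, and membership in every marked set is known. In particular, $\sigma$ is known on the fibers of $Y$.

Suppose $\sigma$ is known on the fiber of a point $v$ outside the cells, and $W(u,v)\neq0$. Then $W(u,v)\sigma$ is known at $(u,\sigma,\eta)$, since it is the $\sigma$-coordinate of that vertex's neighbors in the fiber of $v$. For each tuned link, this makes $\sigma$ known on the fiber of $q_e$ and then on that of $p_e$. It follows that $\tilde y_e$ and $\varepsilon_e\tilde x_e$ are known.

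For a non-root node $c$, let $e$ be the direct link of its bundle. Let $\delta_c$ be the product of all signs in the bundles of $c$ and its descendants. We show by induction from the leaves that $\delta_c\tilde y_e$ is known. Multiply the known quantities for all the other ports at $c$. By (2), the result is $\delta_c\varepsilon_e\tilde x_e$. Every $v\in\tilde X_{\hat c}$ has neighbors $u\in\tilde X_c$, and each satisfies $\tilde y_e(v)=\varepsilon_e\tilde x_e(u)$. This completes the induction.

At the root, multiplying the known quantities for all ports gives $\prod_e\varepsilon_e$. So the vertices of the root cell receive colors in $G$ that do not occur in $H$. Taking $t$ as large as the bound $n$ allows proves the theorem. ∎

### A.6. Proof of Theorem 5.2

**Sufficiency.** Substituting $A=\sum_\lambda\lambda P_\lambda$ on each edge gives
$$\hom(F,G)=\sum_{(\lambda_e)_{e\in E_F}}\ \sum_{\varphi:V_F\to V_G}\ \prod_{e=uv\in E_F}\lambda_eP_{\lambda_e}(\varphi u,\varphi v).$$
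Summing over the image of a vertex of degree two multiplies two projections, and $P_\lambda P_\mu=0$ for $\lambda\neq\mu$. So only assignments $(\lambda_e)$ that are constant on threads contribute. Each contribution is a permutation invariant function of at most $\tau(F)$ projections, and an $(r,0)$-network with $r\ge\tau(F)$ can add them up.

For necessity, let $F$ be one of the $F_j$, with $\tau(F)\ge2$. We construct graphs on which $\Psi$ differs and which are $S$-isomorphic whenever $|S|<\tau(F)$. Since $F$ is neither a path nor a cycle, each thread can be written as a walk $v_0,e_1,v_1,\dots,e_l,v_l$ with $\deg v_0\ge3$ and inner vertices of degree two. Its last vertex is a leaf or has degree at least three, and it may equal $v_0$.

**The graphs.** Let $\varepsilon\in\{\pm1\}^{E_F}$. For a non-leaf $v$, the cell $X_v$ consists of all pairs $(a,\omega)$ of the following kind. The vector $a$ assigns signs with product 1 to the edges at $v$, and $\omega$ assigns an element of $\mathbb Z_3$ to each edge from $v$ to a leaf.

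For a leaf $w$, the cell $X_w$ has 15 vertices with labels $(b,R)$. For each $j\in\mathbb Z_3$, four have the label $(1,\{j\})$ and one has the label $(-1,\mathbb Z_3\setminus\{j\})$.

The edges are as follows.

- For $e=vv'$ between non-leaves, join $(a,\omega)\in X_v$ to $(a',\omega')\in X_{v'}$ if $a_ea'_e=\varepsilon_e$.
- For $e=vw$ with $w$ a leaf, join $(a,\omega)\in X_v$ to $(b,R)\in X_w$ if $a_eb=\varepsilon_e$ and $\omega_e\in R$.
- For each thread, add a *tail cell* $\{\pm1\}$, and join its vertex $b$ to the vertices of $X_{v_0}$ with $a_{e_1}=b$. If $l$ is odd, add a second tail cell and join equal signs in the two tail cells.

Call this the base graph. Give each cell a positive integer multiplicity, written $s_v$ for $X_v$, and replace each of its vertices by that many pairwise non-adjacent twins. Let $\mathbf s$ be the vector of all multiplicities, including those of the tail cells.

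Negating $a_e$ and $a_{e'}$ in one cell, together with the tails attached to these coordinates, flips $\varepsilon_e$ and $\varepsilon_{e'}$. Since $F$ is connected, graphs with the same $\prod_e\varepsilon_e$ are isomorphic by a cell-preserving map. Let $G$ have all signs positive, and let $H$ have one negative sign.

**An invariant subspace for each thread.** The *chain* of a thread is the following sequence of functions, each supported on one cell:

1. $b$ on each tail cell, starting with the outermost;
2. $a_{e_1}$ on $X_{v_0}$;
3. for $j=1,\dots,l$, the function $a_{e_j}$ on $X_{v_j}$, or $b|R|$ if $v_j$ is a leaf.

The chain has even length. At a vertex of degree two, the two coordinates of $a$ coincide. At a vertex of larger degree, $a_e$ is independent of the coordinates belonging to any other single edge. Hence the chain vectors are orthogonal, and $A$ maps each to a combination of its neighbors in the chain. At a leaf, this uses the following calculation: in the base graph, the sum of $b|R|$ over the neighbors of $(a,\omega)$ is $4$ if $a_e=\varepsilon_e$, and $-4$ otherwise.

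In the normalized chain basis, $A$ is therefore tridiagonal with zero diagonal. Each squared off-diagonal entry is a positive constant, independent of $\varepsilon$, times the product of the multiplicities of the two cells.

Suppose the thread ends with an edge $e=vw$ at a leaf $w$. For $b_0=\pm1$ and $\psi:\mathbb Z_3\to\mathbb R$ with sum zero, consider also the functions
$$\mathbb 1[a_e=\varepsilon_eb_0]\,\psi(\omega_e)\ \text{ on }X_v,\qquad \mathbb 1[b=b_0]\sum_{j\in R}\psi(j)\ \text{ on }X_w.$$
Let $|X_v|$ denote the cell size in the base graph. The matrix $A$ maps the first function to $s_v|X_v|/6$ times the second, because no other neighborhood constrains $\omega_e$. It maps the second to $4s_w$ times the first if $b_0=1$, and to $s_w$ times the first if $b_0=-1$. The span of all these functions is independent of $\varepsilon$ and orthogonal to the chain. Its eigenvalues are $\pm\theta_w$ and $\pm2\theta_w$, where $\theta_w^2=s_vs_w|X_v|/6$.

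For thread $i$, let $U_i$ be spanned by its chain and, if it ends at a leaf, by these additional functions. This space is $A$-invariant. Flipping an edge $e$ of the thread changes $A$ in one block and its transpose. Up to sign, the entries of the change are $a_ea'_e$, or $a_eb\,\mathbb 1[\omega_e\in R]$ for an edge to a leaf. Its rows and columns lie in $U_i$, as one sees by splitting a function on $\mathbb Z_3$ into a constant and a function with sum zero. So Lemma A.2 applies to $U_i$.

**Separating the spectra.** The characteristic polynomial of $A$ on $U_i$ is independent of $\varepsilon$, and its coefficients are polynomials in $\mathbf s$. We claim that the resultant of the characteristic polynomials of any two threads is a nonzero polynomial in $\mathbf s$. It suffices to find one choice of $\mathbf s$ for which the spectra are pairwise disjoint.

First choose all multiplicities except those of the outermost tail cells, so that the sets $\{\pm\theta_w,\pm2\theta_w\}$ are pairwise disjoint. This is possible because each leaf has its own parameter $s_w$.

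Now let $s$ be the outermost multiplicity of a chain of length $2j$. The characteristic polynomial of the chain is
$$\lambda\,Q_{2j-1}(\lambda)-\mu s\,Q_{2j-2}(\lambda),\qquad \mu>0,$$
where $Q_{2j-1}$ and $Q_{2j-2}$ belong to the chain with its first one or two vectors removed. They do not depend on $s$. The three-term recurrence shows that they have no common root, and that $Q_{2j-2}(0)\neq0$ because $2j-2$ is even. A given $\lambda$ is therefore a root for at most one value of $s$. Choosing the outermost multiplicities one at a time, we can avoid all eigenvalues fixed earlier. This proves the claim.

**Separating the counts.** The difference $\Delta(\mathbf s)=\Psi(G)-\Psi(H)$ is a polynomial in $\mathbf s$. Indeed, a homomorphism into the base graph contributes the product of the multiplicities of the cells of its vertex images, with one factor for each vertex of the pattern.

Consider the coefficient of $\prod_{v\in V_F}s_v$. It comes from homomorphisms that use each $X_v$ exactly once and no tail cell. Such a homomorphism identifies $F_j$ with a spanning subgraph $(V_F,E')$ of $F$. For a fixed identification, their number $n_{E'}(\varepsilon)$ counts the choices of one vertex per cell $X_v$ that are adjacent along all edges of $E'$.

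This number depends only on $\prod_e\varepsilon_e$, and it is independent of $\varepsilon_e$ for $e\notin E'$. So it is constant unless $E'=E_F$, which requires $F_j=F$. In that case, if $F$ has $z$ leaves, summing over $\omega$ and the leaf cells gives
$$n_{E_F}(\varepsilon)=3^{z}\sum_{(a^v)}\ \prod_{\substack{e=vv'\\ v,v'\text{ non-leaves}}}\frac{1+\varepsilon_ea^v_ea^{v'}_e}{2}\ \prod_{\substack{e=vw\\ w\text{ a leaf}}}(3+\varepsilon_ea^v_e).$$
The signs $a^v_e$ have product 1 at each non-leaf $v$, so the coefficient of $\prod_e\varepsilon_e$ is positive. Hence $n_{E_F}$ takes different values for the two parities. The coefficient of $\prod_vs_v$ in $\Delta$ is this difference times $|\mathrm{Aut}(F)|$ times the coefficient of $F$ in $\Psi$. It is therefore nonzero.

Finally, choose positive integers $\mathbf s$ at which $\Delta$ and all the resultants are nonzero. Then $\Psi(G)\neq\Psi(H)$, and the spectra on the $\tau(F)$ spaces $U_i$ are pairwise disjoint. Any $S$ with $|S|<\tau(F)$ misses one of these spectra. Placing the negative sign on that thread, Lemma A.2 gives an $S$-isomorphism from $G$ to $H$. By Lemma A.1, no $(r,0)$-network with $r<\tau(F)$ computes $\Psi$. ∎
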